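# AN INDUCTION THEOREM AND A LOWER BOUND FOR MULTI-PASS SYNTACTIC TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the sentences of a known deterministic right linear grammar are translated in an unknown number of passes, over at least two output letters, and that only the concatenated output is observed. We show that discovering the translation requires one sentence for each route through the strong components of the grammar. This bound is attained to within a factor quadratic in the size of the grammar. The upper bound rests on a result about words: if $x_0u_1^sx_1\cdots u_h^sx_h=y_0v_1^sy_1\cdots v_k^sy_k$ for fifteen values of $s$, then it holds for all $s\ge 0$, whatever $h$ and $k$ may be. This answers a question of Holub and Kortelainen.

## 1. INTRODUCTION

Let $G$ be a deterministic right linear grammar with $n$ variables and $m$ productions. Its *wiring diagram* has a node for each variable and a final node $F$. A production $A\to aB$ gives an arc from $A$ to $B$, and $A\to a$ gives an arc from $A$ to $F$. We identify the sentences of $L(G)$ with the walks from the start node $S$ to $F$, and assume that every node lies on such a walk.

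Let $\Phi$ be an alphabet with at least two letters, and let $\Lambda$ be the empty word. A *syntactic translation* assigns a word of $\Phi^*$ to each arc, and maps a sentence to the product of the words along its walk. Thrift [10] showed that $m-n+1$ suitably chosen sentences determine this map. We ask how far his theorem extends when the sentence is read more than once.

**Definition.** A *multi-pass translation* is a map
$$f(w)=f_1(w)f_2(w)\cdots f_k(w),\qquad w\in L(G),$$
where $k\ge1$ and the *passes* $f_1,\dots,f_k$ are syntactic translations. A set $W\subseteq L(G)$ is a *sample* if any two multi-pass translations that agree on $W$ agree on $L(G)$. The two need not have the same number of passes. The least size of a sample is denoted $N(G)$.

In the terminology of [10], the observer sees a word but not its $k$-composition. If he saw the composition, Thrift's sentences would serve for every $k$. For each fixed $k$, a finite set suffices by the compactness theorem for word equations [1]. That argument does not give one finite set for all $k$.

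**Definition.** An arc is *crossing* if its ends lie in different strong components. The *route* of a sentence is its sequence of crossing arcs. We write $r$ for the number of routes and $c$ for the number of arcs that are not crossing.

For example, the grammar in Figure 1 of [10] has $r=2$ and $c=7$. If $L(G)$ is finite, then $c=0$ and $r=|L(G)|$.

We shall prove that for every $G$,
$$r\ \le\ N(G)\ \le\ r\,(1+144c^2). \tag{1}$$
The lower bound holds even for an observer who picks each sentence after seeing the earlier outputs. Thus the finiteness in Thrift's theorem survives any number of passes. Its polynomial size survives for exactly those families of grammars that have polynomially many routes.

The main difficulty is already present for the grammar $S\to aS\mid b$. Here two translations agree on $a^sb$ when an equation
$$x_0u_1^sx_1\cdots u_h^sx_h=y_0v_1^sy_1\cdots v_k^sy_k \tag{2}$$
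holds. Kortelainen [6] showed that a number of exponents linear in $h+k$ forces (2) for all $s$. Saarela [8] showed that any $h+k$ exponents do, and we know of no better general bound. Holub and Kortelainen [3] obtained a constant in special cases, including $k=1$, and asked whether a constant suffices in general. Theorem 1 shows that it does.

Our use of the highest point of a sequence of partial sums comes from Saarela [9], who treated $x_0^s=x_1^s\cdots x_h^s$. Here the sums are taken for all periods at once and compared lexicographically. For translations along context-free grammars, the corresponding test sets have cubic size in the worst case [5, 7].

## 2. LOOP EXPRESSIONS

A nonempty word is *primitive* if it is not a power of a shorter word. We use the theorem of Fine and Wilf [2]: a word of length at least $i+j$ with periods $i$ and $j$ has period $\gcd(i,j)$. In particular, if $u^\infty$ and $v^\infty$ agree in their first $|u|+|v|$ letters, they are equal.

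**Definition.** An *expression* in the variables $t_1,t_2,\dots$ is a formal product
$$E=x_0\,u_1^{t_{i_1}}\,x_1\cdots u_h^{t_{i_h}}\,x_h,$$
where the *constants* $x_j$ are words and the $u_j$ are primitive words. The powers are called *blocks*. Non-negative values of the variables give a word. Integer values give an element of the free group on $\Phi$.

Primitivity is no restriction. For example, $(abab)^t=(ab)^t(ab)^t$, and powers of $\Lambda$ may be dropped.

**LEMMA 1:** Let $p$ be primitive. Every expression satisfies an identity $E=p^{L}E^\circ$, valid for all integer values of the variables, in which:

- $L$ is a linear form with non-negative integer coefficients;
- $E^\circ$ is an expression with $L(1,\dots,1)$ fewer blocks than $E$;
- either $E^\circ$ has no blocks, or its first constant $x$ and first block $v^{t_j}$ satisfy $xv^\infty\ne p^\infty$.

If $E$ begins with a block $p^{t_i}$, we may take $L\neq0$.

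*Proof:* Suppose $x_0u_1^\infty=p^\infty$. Since $u_1$ and $p$ are primitive, $|u_1|=|p|$, and hence $x_0u_1=px_0$. So $x_0u_1^t=p^tx_0$ for every integer $t$. Move this block to the front, merge $x_0$ with $x_1$, and repeat as long as possible. ∎

For the rest of this section, expressions have one variable, and $p$ is primitive of length $\ell\ge2$. Let $T$ be the two-way infinite word of period $\ell$ with $T_1\cdots T_\ell=p$. For $1\le d<\ell$ put
$$b_d(i)=\begin{cases}1&\text{if }T_i\ne T_{i-d},\\0&\text{otherwise.}\end{cases}$$
The sequence $b_d$ has period $\ell$, and it contains a $1$ because $p$ is primitive. Let $\rho_d(i)$ be the number of consecutive zeros of $b_d$ ending at position $i$. Let $\bar\rho_d$ be the mean of $\rho_d$ over a period. For integers $\theta\ge0$ put
$$H_d(\theta)=\sum_{i=1}^{\theta}\bigl(\rho_d(i)-\bar\rho_d\bigr),\qquad H(\theta)=\bigl(H_1(\theta),\dots,H_{\ell-1}(\theta)\bigr).$$

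**Definition.** The integer $\theta$ is a *peak* if $H(\theta)$ is the lexicographically greatest value of $H$.

Since $H$ has period $\ell$, any $\ell$ consecutive non-negative integers include a peak.

**LEMMA 2:** Let $E=x_0u_1^tx_1\cdots u_h^tx_h$, with some $|u_j|<\ell$. If $2\le t_1<t_2<t_3$ and the three words $E(t_i)$ are prefixes of $p^\infty$, then $|E(t_2)|$ is not a peak.

*Proof:* Let $\delta=\min_j|u_j|<\ell$, and fix $d\le\delta$. For $t\ge2$, compare each letter of $E(t)$ with the letter $d$ places earlier in $pE(t)$. Write $1$ for a difference and $0$ for an agreement, and call the resulting string $B(t)$. For $t\in\{t_1,t_2,t_3\}$ it is $b_d(1)\cdots b_d(|E(t)|)$.

Every $u_j$ has length at least $d$. Hence the $d$ letters that precede a constant, or the first copy of a word $u_j$, do not depend on $t$. Every later copy of $u_j$ is preceded by $u_j$. It follows that
$$B(t)=y_0\,\beta_1^{t-1}\,y_1\cdots\beta_h^{t-1}\,y_h$$
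for fixed strings $y_j$, where $\beta_j$ compares $u_j$ with its cyclic shift by $d$. If $|u_j|=d$, then $\beta_j=0^d$. If $|u_j|>d$, then $\beta_j$ contains a $1$, since $u_j$ is primitive.

Let $J(t)$ be the sum of $z(z+1)/2$ over the lengths $z$ of the maximal runs of zeros in $1\,0^{\rho_d(0)}B(t)$. At $t_1,t_2,t_3$ we have
$$H_d(|E(t)|)=J(t)-\bar\rho_d\,|E(t)|-\rho_d(0)(\rho_d(0)+1)/2 .$$

If $\beta_j=\beta'1\beta''$, then
$$\beta_j^{t-1}=\beta'1\,(\beta''\beta'1)^{t-2}\,\beta''.$$
Deleting the middle power lowers $J(t)$ by a fixed multiple of $t-2$ and changes no other run. Do this for every $j$ with $|u_j|>d$. What remains is a fixed string into which $0^{d(t-1)}$ has been inserted once for each $j$ with $|u_j|=d$. Its runs of zeros have lengths affine in $t$.

If $d<\delta$, there are no such insertions, and $J$ is affine in $t$. If $d=\delta$, at least one run grows with $t$, and $J$ is a quadratic with positive leading coefficient. The length $|E(t)|$ is affine in either case.

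Write $t_2=\kappa t_1+(1-\kappa)t_3$ with $0<\kappa<1$. The vector $H(|E(t_2)|)$ agrees with
$$\kappa H(|E(t_1)|)+(1-\kappa)H(|E(t_3)|)$$
in the coordinates $d<\delta$, and is strictly smaller in coordinate $\delta$. A convex combination of values of $H$ cannot lexicographically exceed the greatest value. So $|E(t_2)|$ is not a peak. ∎

**LEMMA 3:** Let $E=u_1^tx_1\cdots u_h^tx_h$ with $|u_1|<\ell$. Let $\varepsilon(s)$ be the length of the longest common prefix of $E(s)$ and $p^\infty$. There are no integers $3\le s_1<s_2<s_3$ with
$$\varepsilon(s_1)\ge2\ell,\qquad \varepsilon(s_2)\ge3\ell,\qquad \varepsilon(s_3)\ge2\ell\,\frac{s_3-1}{s_2-1}. \tag{3}$$

*Proof:* Suppose that (3) holds. If $s_2|u_1|\ge\ell+|u_1|$, then the prefix of $p^\infty$ of length $\ell+|u_1|$ has periods $\ell$ and $|u_1|$. By Fine and Wilf, this contradicts the primitivity of $p$. So $(s_2-1)|u_1|<\ell$, and in particular $3|u_1|<\ell$. We may therefore choose a peak $\theta$ with
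$$3|u_1|\le\theta<2\ell.$$

Let $z$ be the prefix of $E(s_2)$ of length $\theta$. The next letter of $E(s_2)$ lies in the $i$-th block or in $x_i$, for some $i$. Let $D$ be the part of $E$ before the $i$-th block. There are four cases.

(a) The next letter lies in $x_i$. Then $z=D(s_2)u_i^{s_2}y$, where $y$ is a prefix of $x_i$. Put $Z(s)=D(s)u_i^sy$.

In the other cases $z=D(s_2)u_i^jy$, where $0\le j\le s_2-1$ and $y$ is a proper prefix of $u_i$.

(b) $j=s_2-1$. Put $Z(s)=D(s)u_i^{s-1}y$.

(c) $j\le2$. Put $Z(s)=D(s)u_i^jy$. Here $i>1$, because $\theta\ge3|u_1|$.

(d) $3\le j\le s_2-2$. Then $3|u_i|\le\theta$, so $|u_i|<\ell$. For $t=j-1,j,j+1$, the words $D(s_2)u_i^ty$ are prefixes of $E(s_2)$ of length less than $3\ell$. Hence they are prefixes of $p^\infty$. This contradicts Lemma 2, applied with $D(s_2)$ as a constant.

In cases (a), (b) and (c), $Z(s)$ is a prefix of $E(s)$ for all $s\ge3$, and $Z(s_2)=z$. Writing $u^s=u^{s-1}u$, we may regard $Z$ as an expression in $t=s-1$ that has $u_1^t$ among its blocks. Its length is affine in $t$ with non-negative coefficients, so
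$$|Z(s_1)|\le\theta,\qquad |Z(s_3)|\le\theta\,\frac{s_3-1}{s_2-1}.$$
By (3), all three words $Z(s_i)$ are prefixes of $p^\infty$. Since $s_1-1\ge2$, this again contradicts Lemma 2. ∎

## 3. THE LOOP PROBLEM

**THEOREM 1:** If equation (2) holds for twelve integers $s\ge3$, then it holds for every $s\ge0$. In particular, any fifteen non-negative integers suffice.

*Remark:* For the grammar $S\to aS\mid b$, this says that $a^3b,\dots,a^{14}b$ form a sample. It also says that two different multi-pass translations of this grammar agree on at most fourteen sentences.

*Proof:* Write the two sides as expressions $E$ and $E'$, and use induction on their total number of blocks. If neither has a block, there is nothing to prove. Otherwise both have one, by comparison of lengths.

One of the two initial constants is a prefix of the other. Cancel it from both sides. One side now begins with a block $p^t$, and we put $\ell=|p|$. By Lemma 1,
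$$E=p^{At}E^\circ,\qquad E'=p^{Bt}E'^\circ,\qquad A+B>0.$$
If $A=B$, cancel $p^{At}$ and apply the induction hypothesis. It remains to show that if $A\ne B$, at most eleven integers $s\ge3$ solve the equation. By symmetry assume $A<B$.

Let $\lambda(w)$ be the length of the longest common prefix of $w$ and $p^\infty$. We claim that for $s\ge3$,
$$\lambda(E(s))=A\ell s+\alpha+\varepsilon(s), \tag{4}$$
where $\alpha$ is constant and $\varepsilon$ is a non-negative function for which no triple satisfies (3).

If $E^\circ$ has no blocks, or its first constant $x$ is not a prefix of $p^\infty$, take $\varepsilon=0$. Otherwise write $p^\infty=xq^\infty$, where $q$ is a cyclic shift of $p$. Let $v^t$ be the first block of $E^\circ$, so that $v^\infty\ne q^\infty$.

- If $|v|\ge\ell$, these two infinite words differ within the first $2|v|$ letters. Again we take $\varepsilon=0$.
- If $|v|<\ell$, take $\alpha=|x|$ and apply Lemma 3 to $q$ and the part of $E^\circ$ after $x$.

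This proves (4). The same holds for $E'$, with $B$, $\alpha'$ and $\varepsilon'$.

Put $\sigma=s-1$. There is a real number $\sigma^*$ such that every solution $s\ge3$ satisfies
$$\varepsilon(s)-\varepsilon'(s)=(B-A)\,\ell\,(\sigma-\sigma^*).$$
Since both functions are non-negative and $B-A\ge1$, every such solution satisfies
$$\varepsilon(s)\ge\ell(\sigma-\sigma^*),\qquad \varepsilon'(s)\ge\ell(\sigma^*-\sigma).$$
Let $\tau=\max(\sigma^*,0)$. We count the solutions with $\sigma\ge2$ in three ranges.

*At most two have $\sigma\ge\tau+2$.* Suppose that $\sigma_1<\sigma_2<\sigma_3$ do. Then $\sigma_1-\tau\ge2$, $\sigma_2-\tau\ge3$, and
$$\sigma_3-\tau\ge\frac{\sigma_3}{\sigma_2}(\sigma_2-\tau)\ge\frac{2\sigma_3}{\sigma_2}.$$
So $\varepsilon$ satisfies (3), which is impossible.

*At most three have $\sigma\le\sigma^*-4$.* Suppose that $\sigma_1<\dots<\sigma_4$ do. Then $\varepsilon'\ge4\ell$ at all four. If $\sigma_4\le2\sigma_3$, then $\varepsilon'$ satisfies (3) at the last three. Otherwise
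$$\sigma^*-\sigma_3>\sigma_3\ge 2\sigma_3/\sigma_2,$$
and $\varepsilon'$ satisfies (3) at the first three. Both are impossible.

*At most six remain.* If $\sigma^*<0$, none remain. Otherwise they lie in the open interval $(\sigma^*-4,\ \sigma^*+2)$.

The total is at most eleven. ∎

For example, let $p=ababa$ and $K(s)=(ab)^sa^s(ba)^s$. Karhumäki and Plandowski [4] used the fact that $K(s)=p^s$ for $s=0,1,2$. The equation
$$p^sK(s)\,p^3=p^3K(s)\,p^s$$
therefore holds for $s=0,1,2,3$. It fails for $s=4$, since $K(4)$ is not a power of $p$. So the least number that can replace fifteen in Theorem 1 is at least five.

## 4. THE INDUCTION SAMPLE

We first pass from one loop to many.

**LEMMA 4:** Suppose that two expressions agree at every non-negative integer point with at most two nonzero coordinates. Then they agree in the free group at every integer point.

*Proof:* Use induction on the total number of blocks. The case of no blocks is trivial, and otherwise both expressions have blocks, by comparison of lengths. Their initial constants are prefixes of their common value at the origin. Cancel the shorter one. One side now begins with a block $p^{t_i}$, and Lemma 1 gives
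$$E=p^LE^\circ,\qquad E'=p^{L'}E'^\circ,\qquad L+L'\ne0.$$

Fix a variable $t_l$, and let $L_l$ and $L'_l$ be its coefficients in $L$ and $L'$. Let $t_l=s$ tend to infinity. If $E^\circ$ begins with $xv^{t_j}$ and $j\ne l$, hold $t_j$ at a value so large that $xv^{t_j}$ is not a prefix of $p^\infty$. Set all other variables to zero.

In every case, the common prefix of $E^\circ$ and $p^\infty$ stays bounded. So the common prefix of $E$ and $p^\infty$ has length $L_l|p|s+O(1)$. That of $E'$ has length at least $L'_l|p|s$. At most two variables are nonzero, so the two lengths are equal, and $L_l\ge L'_l$. By symmetry $L=L'$. Cancel $p^L$ and apply the induction hypothesis. ∎

**THEOREM 2:** Every deterministic right linear grammar $G$ has a sample of at most $r(1+144c^2)$ sentences, each of length less than $57n$.

*Proof:* Fix a route $\omega$. In each strong component $C$ on the route, let $v$ be the node at which the route enters $C$. For the first component, $v=S$. Following the spanning tree construction of [10], choose a spanning tree of $C$ directed away from $v$. Let $\alpha_x$ be the tree path from $v$ to $x$, and let $\beta_x$ be a shortest path from $x$ to $v$. Each arc $e$ of $C$, from $x$ to $y$ say, gives a closed walk
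$$\gamma_e=\alpha_x\,e\,\beta_y$$
based at $v$. Call these walks the *loops* of $\omega$. There are at most $c$ of them.

Let $w_\omega$ be the sentence with route $\omega$ that crosses each component by a tree path. For loops $\gamma$ and $\gamma'$, let $w_\omega[\gamma^i,\gamma'^j]$ be obtained from $w_\omega$ by inserting $\gamma^i$ and $\gamma'^j$ at their base nodes. If the base nodes coincide, $\gamma^i$ comes first. Let $W$ consist of all the sentences
$$w_\omega\qquad\text{and}\qquad w_\omega[\gamma^i,\gamma'^j],\quad 3\le i,j\le14,$$
over all routes and all ordered pairs of their loops, equal or not. Then $|W|\le r(1+144c^2)$. Each sentence has length at most $n+28(2n-1)<57n$.

Suppose that multi-pass translations $f$ and $g$ agree on $W$. Their values on $w_\omega[\gamma^i,\gamma'^j]$ are expressions in $i$ and $j$. Apply Theorem 1 first in $i$ and then in $j$. It shows that $f$ and $g$ agree on these sentences for all $i,j\ge0$.

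Now let $w$ be any sentence with route $\omega$. Put $\delta_y=\alpha_y\beta_y$. This walk is empty if $y=v$, and otherwise it is the loop of the tree arc entering $y$. In the free group on the arcs, an arc $e$ from $x$ to $y$ within $C$ satisfies
$$e=\alpha_x^{-1}\,\gamma_e\,\delta_y^{-1}\,\alpha_y .$$
These products telescope along a walk. So a walk in $C$ from $v$ to $z$ equals a product of loops and inverses of loops, followed by $\alpha_z$. Hence $w$ is obtained from $w_\omega$, in the free group, by inserting loops with exponents $\pm1$ at their base nodes.

Replace each of these exponents by its own variable. Every pass extends to a homomorphism of free groups, so $f$ and $g$ give two expressions in these variables. A non-negative point with at most two nonzero coordinates corresponds to $w_\omega$ or to some $w_\omega[\gamma^i,\gamma'^j]$. The expressions therefore agree at all such points. By Lemma 4 they agree at the original exponents $\pm1$, and $f(w)=g(w)$. ∎

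The same sample works if some passes write the outputs of their arcs in reverse order. Such a pass extends to an anti-homomorphism, and it still gives an expression.

An observer can discover the translation by listing multi-pass translations until one fits the outputs on $W$. We make no claim about the time this takes.

## 5. THE LOWER BOUND

We now show that no route can be left out. In a free group, iterated commutators give a familiar way to build a word that is trivial as soon as one of its letters is erased. The next lemma imitates this without inverses. Words of this kind in four coordinates underlie the examples of [4].

**Definition.** A *switch* in the variables $\xi_1,\dots,\xi_h\in\{0,1\}$ is a factor $z^{\xi_i}$ or $z^{1-\xi_i}$, where $z$ is one of two fixed letters $a,b\in\Phi$.

**LEMMA 5:** For each $h\ge1$ there are products $X$ and $Y$, each of at most $6^{2^{h-1}}$ switches, such that for every $\xi\in\{0,1\}^h$,
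$$|X(\xi)|=|Y(\xi)|,\qquad\text{and}\qquad X(\xi)\ne Y(\xi)\iff\xi=(1,\dots,1).$$

*Proof:* For $h=1$, take $X=a^{\xi_1}b^{\xi_1}$ and $Y=b^{\xi_1}a^{\xi_1}$.

Suppose that $X$ and $Y$ have been constructed for $h$, with $q$ switches each. Write $X=B_1\cdots B_q$, where $B_j=z_j^{\eta_j}$, and put $\bar B_j=z_j^{1-\eta_j}$. Thus $B_j\bar B_j=z_j$. Let $y=\xi_{h+1}$ and $A_0=\Lambda$. For $1\le j\le q$ define
$$A_j=B_1\cdots B_j\,\bar B_j\cdots\bar B_1,\qquad C_j=B_1\cdots B_{j-1}\;z_j^{\,y}\;\bar B_{j-1}\cdots\bar B_1 .$$
The value of $C_j$ is $A_j$ if $y=1$, and $A_{j-1}$ if $y=0$. With $Q=A_1\cdots A_{q-1}$ and $Q'=A_{q-1}\cdots A_1$, it follows that
$$C_1\cdots C_q=Q\,A_q^{\,y},\qquad C_q\cdots C_1=A_q^{\,y}\,Q'.$$

Let $Z=Y\bar B_q\cdots\bar B_1$, and define
$$X'=C_1\cdots C_q\;Z\;Q',\qquad Y'=Q\;Z\;C_q\cdots C_1 .$$
These are products of switches. Their values are $QA_q^{\,y}ZQ'$ and $QZA_q^{\,y}Q'$, which have the same length.

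If $y=0$, the values are equal. If $y=1$, they are equal exactly when $A_qZ=ZA_q$. Since $|A_q|=|Z|$, this means $A_q=Z$, that is, $X=Y$. So $X'$ and $Y'$ differ only at $(1,\dots,1)$, and they do differ there.

Each has $q'=2q^2+q$ switches, so $3q'\le(3q)^2$. The stated bound follows from $3q=6$ at $h=1$. ∎

**THEOREM 3:** For every deterministic right linear grammar $G$ there is a multi-pass translation $f$ into $\{a,b\}^*$ with the following property. For each route $\omega$, some multi-pass translation $g_\omega$ into $\{a,b\}^*$ differs from $f$ on exactly the sentences with route $\omega$.

Consequently, an observer who discovers every multi-pass translation must observe at least $r$ sentences when the translation is $f$, even if he chooses them adaptively.

*Proof:* Let $\omega=(e_1,\dots,e_h)$. Here $h\ge1$, since the last arc of a sentence is crossing. A sentence $w$ uses each crossing arc at most once. Let $\xi_i(w)$ be $1$ if it uses $e_i$, and $0$ otherwise. A walk cannot return to a strong component that it has left. Hence all the $\xi_i(w)$ equal $1$ exactly when $w$ has route $\omega$.

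Each switch can be computed by one pass. For $z^{\xi_i}$, write $z$ on $e_i$ and $\Lambda$ on the other arcs.

For $z^{1-\xi_i}$, order the strong components topologically. Let $U$ be the union of the components up to and including the one that $e_i$ leaves. Then $S\in U$, $F\notin U$, and no arc enters $U$ from outside. So every sentence uses exactly one arc leaving $U$, and $e_i$ is one of these arcs. Write $z$ on all of them except $e_i$, and $\Lambda$ elsewhere.

Lemma 5 now gives multi-pass translations $X_\omega$ and $Y_\omega$ that differ on exactly the sentences with route $\omega$. Let $f$ be the concatenation of all the $X_\omega$, in a fixed order. Obtain $g_\omega$ by replacing the one factor $X_\omega$ with $Y_\omega$. By cancellation, $g_\omega$ has the required property.

Suppose that an observer of $f$ stops without choosing a sentence with route $\omega$. He would have made the same choices and seen the same outputs under $g_\omega$. So he has not determined the map. ∎

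Theorems 2 and 3 together prove (1).

For example, take a chain of $h+1$ nodes from $S$ to $F$, with $d\ge2$ parallel arcs at each step. Then $m=hd$, and $h(d-1)+1$ sentences suffice for one pass. For multi-pass translations, all $d^h$ sentences are needed. The pairs $X_\omega,Y_\omega$ show that a set of sentences fixed in advance must contain them all even when the number of passes is at most $6^{2^{h-1}}$, a bound independent of $d$. So no degree bounds the growth of the sample size in $m$ for every fixed number of passes.

Now add one arc, with a new terminal, from the last variable of the chain back to $S$. All the variables then lie in one strong component, and only $d$ routes remain. By Theorem 2, the enlarged grammar has a sample of polynomial size that works for every number of passes.

We do not know whether the factor $c^2$ in (1) can be reduced to $c$.
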